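# Convergence of stochastic search algorithms to ε-Pareto sets with instance-dependent bounds on the archive size

Claude

*Autonomous unpublished manuscript*

**Abstract** We study archiving strategies for stochastic search on problems with $k$ continuous objectives and a compact domain. We give a deterministic archiver that always $\epsilon$-dominates all candidates seen so far. If the candidates are dense with probability one, its archives approach the family of $\epsilon$-Pareto sets. Neither injectivity nor the absence of weak Pareto points is required. Suppose that a bound $L$ on the objective ranges, in units of $\epsilon$, is known, and fix $k$ and $0<\lambda\le1$. Then the archive is at all times within a factor $O(L^{(k-2)/\lceil1/\lambda\rceil})$ of the smallest $\lambda\epsilon$-approximate Pareto set of the candidates, with an additional polylogarithmic factor if $k\ge4$. For $k\ge3$ and $1/\lambda\notin\mathbb N$ this exponent is best possible. The lower bound holds for every archiver, even a randomized one, that converges on each finite domain whenever all its points are generated at least once.

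**Keywords** Multi-objective optimization · Archiving · Convergence · $\epsilon$-dominance · Competitive ratio

**Mathematics Subject Classification** 90C29 · 68W27

## 1 Introduction

The Pareto set of a continuous multi-objective problem is typically infinite, whereas a search algorithm can store only finitely many solutions. An archiver must therefore decide which candidates to keep without knowing the later ones. Three properties are desirable: the archive should represent the whole front, its members should become Pareto optimal, and it should not be much larger than the problem requires.

Let $k$ be the number of objectives and let $L$ bound their ranges in units of the tolerance $\epsilon$. Papadimitriou and Yannakakis [12] used a grid to show that $O(L^{k-1})$ points suffice to $\epsilon$-dominate all solutions. The box archiver of Laumanns et al. [8] maintains such a set online by keeping one point in each nondominated grid box. Schütze et al. [13] treated continuous domains. They proved almost sure convergence to an $\epsilon$-approximate Pareto set with $O(L^{k-1})$ points. For a second archiver, which uses $O(L^k)$ points, they also proved convergence of the members to the Pareto set, provided that the objective map is injective and every weak Pareto point is Pareto optimal. Later work addressed gap-free and Hausdorff approximations [14, 6], archives of prescribed size on finite domains [9], and the hypervolume attainable online [2]. A survey is given in [10].

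The size bounds just mentioned depend only on the ranges, and an individual problem may need far fewer points. The archivers of [13] can keep $\Omega(L^{k-1})$ points, and the box archiver $\Omega(L^{k-2})$, when one point would do (Sect. 5.2). Guarantees relative to the smallest approximate Pareto set are known offline, where the solutions are given explicitly or through an optimization oracle [15, 7, 5]. The device of comparing with the optimum for a smaller tolerance appears in [15]. The closest online result known to us concerns a different problem. Blum et al. [1] showed that, from dimension three on, no one-pass algorithm maintains an approximate convex hull whose size is bounded in terms of the optimum and the dimension alone, even with a relaxed tolerance. We know of no corresponding analysis of $\epsilon$-dominance archives.

This article strengthens the convergence theorem of [13] in two respects. First, we present an archiver for which its conclusions hold without the two additional hypotheses (Theorem 3.2). Second, we bound the size of this archive relative to the smallest $\lambda\epsilon$-approximate Pareto set, for $0<\lambda\le1$ and known $L$. For fixed $k$ and $\lambda$ the ratio is $O(L^{(k-2)/\lceil1/\lambda\rceil})$, times a polylogarithmic factor if $k\ge4$ (Theorem 4.2). For $k\ge3$ and $1/\lambda\notin\mathbb N$, no archiver that converges under the same assumption on the candidates achieves a smaller exponent (Theorem 4.3). For instance, with three objectives and $1/2<\lambda<1$ the best possible ratio has order $\sqrt L$. Two examples compare the new strategy with the earlier ones.

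## 2 Background

Let $Q\subset\mathbb R^n$ be nonempty and compact, let $k\ge2$, and let $F=(f_1,\dots,f_k):Q\to\mathbb R^k$ be continuous. We consider

$$\min_{x\in Q}F(x).\tag{MOP}$$

Inequalities between vectors, strict or not, are meant in every component, and $\mathbf 1=(1,\dots,1)$. Throughout, $\epsilon\in\mathbb R^k$ has positive entries, and $L\ge2$ is an integer with

$$\max_Qf_i-\min_Qf_i\le L\epsilon_i,\qquad i=1,\dots,k.$$

**Definition 2.1**

(a) A point $x$ *dominates* $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. The set of points not dominated by any point of $Q$ is the *Pareto set* $P_Q$. A point $y$ is a *weak Pareto point* if no $x\in Q$ satisfies $F(x)<F(y)$.

(b) A point $x$ *$\epsilon$-dominates* $y$ if $F(x)-\epsilon\le F(y)$ and $F(x)-\epsilon\ne F(y)$.

(c) A set $A\subset S\subset Q$ is an *$\epsilon$-approximate Pareto set of $S$* if each point of $S$ is $\epsilon$-dominated by a point of $A$. An *$\epsilon$-Pareto set* is an $\epsilon$-approximate Pareto set of $Q$ contained in $P_Q$.

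(d) For $\lambda>0$, $N_\lambda(S)$ is the least cardinality of a $\lambda\epsilon$-approximate Pareto set of $S$. It is finite because $F$ is bounded.

We write $\operatorname{dist}(A,A')=\sup_{a\in A}\inf_{a'\in A'}\|a-a'\|$, and $d_H$ for the Hausdorff distance.

A search algorithm generates finite nonempty sets $P_0,P_1,\ldots\subset Q$ of candidates. We put $S_l=P_0\cup\dots\cup P_l$. As in [13], convergence is studied under the assumption

$$\Pr\big(\exists l\ \exists y\in P_l:\ \|y-x\|<\delta\big)=1\qquad\text{for all }x\in Q,\ \delta>0.\tag{1}$$

**Definition 2.2** An *archiver* is a rule that selects sets $A_l\subset A_{l-1}\cup P_l$, starting from $A_{-1}=\emptyset$. It may use random choices and any information about the candidates seen so far and their objective values. It is not told $Q$.

Thus a discarded solution can return only if it is generated again, which is the usual convention [10].

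The strategies *ArchiveUpdateEps1* and *ArchiveUpdateEps2* of [13] have a parameter $\Theta\in(0,1)$. Both accept a candidate that no member $\Theta\epsilon$-dominates, and both delete a member only in favor of a candidate that dominates it. The second also accepts every candidate that dominates a member. The result to be improved is the following.

**Theorem 2.3** ([13, Theorems 3.6 and 4.3]) *Assume (1), let $F$ be injective, and let $Q\setminus P_Q$ contain no weak Pareto point. With probability one, the archives $A_l$ of ArchiveUpdateEps2 are $\epsilon$-approximate Pareto sets of $Q$ for all large $l$, and $\operatorname{dist}(A_l,P_Q)\to0$. If $|A_0|=1$, then $|A_l|\le\lceil L/\Theta\rceil^k$ for all $l$.*

## 3 The algorithm

The archiver rounds each candidate on several grids, whose cells may have different side lengths in different objectives. Each rounding gives a lattice point, called a corner. A corner may be shifted below the candidate in one objective, by an amount that grows with the coarseness of the grid in the other objectives. Only the minimal corners are kept, each with one solution. Shifted corners can eliminate many others, and because their grids are coarse they cannot be numerous themselves.

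The parameters are integers $K\ge1$, $B\ge2$, $T\ge1$ and a nondecreasing function

$$\gamma:\{0,\dots,W\}\to\{0,\dots,K-1\},\qquad W:=(k-2)(T-1).$$

They are arbitrary in this section and will be chosen in Sect. 4. Define the scaled objectives and the box index by

$$G_i(x)=Kf_i(x)/\epsilon_i,\qquad b_i(x)=\lfloor G_i(x)\rfloor.$$

The grids are indexed by $e\in E:=\{0,\dots,T-1\}^k$, and grid $e$ has mesh $B^{e_i}$ in coordinate $i$. Its *weight* in direction $i$ is

$$w_i(e)=\min_{h\ne i}\ \sum_{j\notin\{i,h\}}e_j\ \in\{0,\dots,W\},$$

which is nondecreasing in $e$. The rounding map $\rho_e:\mathbb Z^k\to\mathbb Z^k$ is given by

$$\rho_e(y)_i=B^{e_i}\left\lceil\frac{y_i-\gamma(w_i(e))}{B^{e_i}}\right\rceil.\tag{2}$$

It is nondecreasing in $y$, and $\rho_0(y)\le y$. The *corners* of $S\subset Q$ are the points $\rho_e(b(x))$ with $x\in S$ and $e\in E$. They form a finite set, and $C(S)$ denotes the set of its minimal elements with respect to $\le$.

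Solutions attached to a corner are compared by the continuous function

$$H_u(x)=\prod_{i=1}^k\max\{u_i-G_i(x),0\},\qquad u\in\mathbb Z^k.$$

We will use the following immediate property:

$$H_u(y)>0\ \text{ and }\ x\text{ dominates }y\quad\Longrightarrow\quad H_u(x)>H_u(y).\tag{3}$$

The state $\mathcal A$ of the archiver is a set of *entries* $(c,u,a)$, each consisting of a corner $c$, a reference point $u$ and a solution $a$. The state is initially empty. We write $\mathcal A_l$ for the state after Algorithm 1 has processed $P_0,\dots,P_l$, and $A_l$ for the set of solutions occurring in it.

**Algorithm 1** *ArchiveUpdateGrids*$(P,\mathcal A)$

```
 1: for all x ∈ P do
 2:    for all (c,u,a) ∈ 𝒜 do
 3:       if H_u(x) > H_u(a) then replace a by x in this entry
 4:    end for
 5:    for all e ∈ E do
 6:       c := ρ_e(b(x))
 7:       if no entry has a corner c' ≤ c then
 8:          delete all entries with a corner c' ≥ c
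 9:          u_i := c_i + γ(w_i(e)) + 1,   i = 1,…,k
10:          add the entry (c,u,x) to 𝒜
11:       end if
12:    end for
13: end for
```

**Lemma 3.1** *Let $S$ be the set of candidates processed so far.*

*(a) The corners of the entries are the elements of $C(S)$, each occurring once.*

*(b) Every entry $(c,u,a)$ satisfies $a\in S$ and $H_u(a)=\max_{x\in S}H_u(x)>0$.*

*(c) Let $x\in Q$, and suppose that $b(x')\le b(x)$ for some $x'\in S$. Then there is an entry $(c,u,a)$ such that every $y\in Q$ with $H_u(y)>0$ $\epsilon$-dominates $x$.*

*Proof* (a) Lines 7, 8 and 10 maintain the minimal elements among all corners computed in line 6.

(b) Suppose that $(c,u,x)$ is created for the grid $e$. Since $c_i$ is a multiple of $B^{e_i}$, every $y\in Q$ satisfies

$$\rho_e(b(y))\le c\iff b_i(y)\le c_i+\gamma(w_i(e))\ \ \forall i\iff G(y)<u\iff H_u(y)>0.$$

In particular, $H_u(x)>0$. If an earlier candidate $y$ had $H_u(y)>0$, some entry would have a corner $c'\le\rho_e(b(y))\le c$, and the test in line 7 would have failed. So the claim holds when the entry is created, and line 3 preserves it.

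(c) By (a), some entry has $c\le\rho_0(b(x'))\le b(x)\le G(x)$. Line 9 gives $u\le c+K\mathbf 1$. If $H_u(y)>0$, then $G(y)<u\le G(x)+K\mathbf 1$, that is, $F(y)-\epsilon<F(x)$. □

**Theorem 3.2** *Let $Q$ be compact and $F$ continuous, and let the archive be updated by ArchiveUpdateGrids with any choice of the parameters.*

*(a) For every $l$, $A_l$ is an $\epsilon$-approximate Pareto set of $S_l$, and no point of $S_l$ dominates a point of $A_l$.*

*If (1) holds, then with probability one there is an $l_0$ with the following properties.*

*(b) For all $l\ge l_0$, $A_l$ is an $\epsilon$-approximate Pareto set of $Q$, and $C(S_l)=C(Q)$.*

*(c) There are $\epsilon$-Pareto sets $A_l^*$, $l\ge l_0$, with $|A_l^*|\le|C(Q)|$ and $d_H(A_l,A_l^*)\to0$. In particular, $\operatorname{dist}(A_l,P_Q)\to0$.*

*Proof* (a) The first claim follows from Lemma 3.1(b) and (c), with $x'=x$ and $y=a$. The second follows from Lemma 3.1(b) and (3).

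(b) Apply (1) to a countable dense subset of $Q$ and to $\delta=1,1/2,1/3,\dots$. It follows that $\bigcup_lS_l$ is dense in $Q$ with probability one. We argue on this event.

The set $b(Q)$ is finite. For each $\beta\in b(Q)$, the set

$$\{x\in Q:b(x)\le\beta\}=\{x\in Q:G(x)<\beta+\mathbf 1\}$$

is nonempty and open in $Q$. Choose $l_0$ so that $S_{l_0}$ meets all these sets. For $l\ge l_0$, the hypothesis of Lemma 3.1(c) then holds for every $x\in Q$, so $A_l$ is an $\epsilon$-approximate Pareto set of $Q$. Since the maps $\rho_e$ are nondecreasing, every corner of $Q$ is bounded below by a corner of $S_l$. As $S_l\subset Q$, this gives $C(S_l)=C(Q)$.

(c) After iteration $l_0$ the test in line 7 always fails, so the pairs $(c,u)$ no longer change. Fix one such pair and let $a_l$ be its solution after iteration $l$. By Lemma 3.1(b), density and continuity,

$$H_u(a_l)=\max_{S_l}H_u\ \longrightarrow\ \max_QH_u>0.$$

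Let $X_u$ be the compact set of maximizers of $H_u$ on $Q$. By (3), $X_u\subset P_Q$. Every accumulation point of $(a_l)$ belongs to $X_u$, so by compactness the distance from $a_l$ to $X_u$ tends to zero.

Form $A_l^*$ by replacing the solution of each entry by a nearest point of the corresponding set $X_u$. Then $A_l^*\subset P_Q$, $|A_l^*|\le|C(Q)|$ and $d_H(A_l,A_l^*)\to0$. Since $H_u$ is positive on $X_u$, Lemma 3.1(c) shows that $A_l^*$ $\epsilon$-dominates all of $Q$. □

**Remarks 3.3**

(a) For $K=T=1$ the corners are the nondominated boxes of [8], and only the choice of the solution in a box differs. This case needs no knowledge of $L$. It already gives the convergence statements of Theorem 2.3 without the two additional hypotheses, using at most $(L+1)^{k-1}$ points.

(b) Several ingredients have precedents. Nested grids, with the same mesh in all objectives, are used in [9]. A scalar criterion for choosing within a box is used in [4]. The function $H_u$ is the hypervolume of a single point, or equivalently the Nash product [11]. It suits our purpose because it vanishes on the boundary of the region $\{G<u\}$. What Sect. 4 relies on is the coupling, in (2), between the shift in one objective and the mesh in the others.

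(c) If $H_u$ has several maximizers, the sets $A_l^*$ may vary with $l$. In objective space this can be avoided. Draw $\theta\in(0,\infty)^k$ once from a distribution with a density, and raise the $i$th factor of $H_u$ to the power $\theta_i$. The proofs above are unchanged. For each $u$ with $H_u\not\equiv0$, the function
$$\theta\mapsto\max_{x:\,G(x)<u}\ \sum_i\theta_i\log(u_i-G_i(x))$$
is finite and convex, hence differentiable almost everywhere. Each maximizer $x$ yields the subgradient $(\log(u_i-G_i(x)))_i$, so $F(X_u)$ is almost surely a single point. There are only countably many $u$. Hence, under (1), $F(A_l)$ converges almost surely to the image of one $\epsilon$-Pareto set.

## 4 Bounds on the archive sizes

By Lemma 3.1(a), $|A_l|\le|\mathcal A_l|=|C(S_l)|$. We therefore bound the number of minimal corners, and then show that the resulting exponent cannot be improved.

**Lemma 4.1** *Let $0<\lambda\le1$, let $D=\lceil\lambda K\rceil$, and let $q\ge1$ be an integer. Suppose that $B^T\ge KL$ and*

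$$\gamma(w')\ge\gamma(w)+D\qquad\text{for all }w,w'\in\{0,\dots,W\}\text{ with }w'\ge w+q.\tag{4}$$

*Then every nonempty $S\subset Q$ satisfies*

$$|C(S)|\le k\,T^{2k-1}(D+2)^{k-1}B^{k+q-3}\,N_\lambda(S).\tag{5}$$

*Proof* Let $O$ be a smallest $\lambda\epsilon$-approximate Pareto set of $S$. If $x^\circ\in O$ $\lambda\epsilon$-dominates $x$, then $G(x^\circ)\le G(x)+D\mathbf 1$, and so $b(x^\circ)\le b(x)+D\mathbf 1$. Hence $C(S)$ is the union, over $o\in b(O)$, of the sets

$$C_o=\{c\in C(S):\ c=\rho_e(y)\text{ for some }e\in E\text{ and }y\in b(S)\text{ with }y\ge o-D\mathbf 1\}.$$

We fix $o$ and bound $|C_o|$. For each $c\in C_o$, fix a representation $c=\rho_e(y)$ as above.

*Step 1: a coarser grid adapted to $c$.* Define the integers

$$z_j=\frac{c_j-\rho_e(o)_j}{B^{e_j}},\qquad j=1,\dots,k.$$

We have $o_j-DB^{e_j}\le y_j\le o_j+KL\le o_j+B^T$. Adding a multiple of $B^{e_j}$ to the $j$th argument of $\rho_e$ adds the same amount to its $j$th value. Therefore $-D\le z_j\le B^{T-e_j}$.

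Let $t_j$ be the largest integer in $\{0,\dots,T-1-e_j\}$ with

$$B^{t_j}\le1+\max\{z_j,0\},$$

and put $e'=e+t\in E$. Note that $t_j=0$ if $z_j<0$. Moreover,

$$-D\le z_j\le B^{t_j+1}.\tag{6}$$

The upper bound follows from the maximality of $t_j$ if $t_j<T-1-e_j$, and from $z_j\le B^{T-e_j}$ otherwise.

*Step 2: comparison of $c$ with $\rho_{e'}(o)$.* Suppose first that $z_j\ge0$. The number $\rho_e(o)_j$ is a multiple of $B^{e_j}$, and it is at least $o_j-\gamma(w_j(e'))$ because $w_j$ and $\gamma$ are nondecreasing. Rounding it up to a multiple of $B^{e'_j}$ increases it by at most $B^{e'_j}-B^{e_j}$. Thus

$$\rho_{e'}(o)_j\le\rho_e(o)_j+(B^{t_j}-1)B^{e_j}\le\rho_e(o)_j+z_jB^{e_j}=c_j.$$

Suppose next that $z_j<0$ and $w_j(e')\ge w_j(e)+q$. Then $e'_j=e_j$, and (4) gives

$$o_j-\gamma(w_j(e'))\le o_j-D-\gamma(w_j(e))\le y_j-\gamma(w_j(e)).$$

Rounding both ends up to multiples of $B^{e_j}$ again yields $\rho_{e'}(o)_j\le c_j$.

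If every $j$ falls under one of these two cases, then $\rho_{e'}(o)\le c$. Since $\rho_{e'}(o)$ is a corner of $S$ and $c$ is minimal, $c=\rho_{e'}(o)$. At most $T^k$ elements of $C_o$ are of this form. For each remaining element there is an index $i$ with

$$z_i<0\qquad\text{and}\qquad w_i(e')\le w_i(e)+q-1.\tag{7}$$

*Step 3: counting the remaining elements.* Label each of them with a triple $(e,e',i)$ satisfying (7). Since $e'_i=e_i$, there are at most $kT^{2k-1}$ labels. Fix a label, which also fixes $t=e'-e$. Choose $h\ne i$ attaining the minimum in the definition of $w_i(e')$. Then

$$\sum_{j\notin\{i,h\}}t_j=w_i(e')-\sum_{j\notin\{i,h\}}e_j\le w_i(e')-w_i(e)\le q-1.\tag{8}$$

Two distinct minimal corners cannot agree in all coordinates other than $h$. A corner with the given label is therefore determined by the numbers $z_j$, $j\ne h$. There are at most $D$ choices for $z_i$. By (6), there are at most $B^{t_j+1}+D+1\le(D+2)B^{t_j+1}$ choices for each $z_j$ with $j\notin\{i,h\}$. By (8), the label is carried by at most $D(D+2)^{k-2}B^{k+q-3}$ corners. Altogether,

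$$|C_o|\le T^k+kT^{2k-1}D(D+2)^{k-2}B^{k+q-3}\le kT^{2k-1}(D+2)^{k-1}B^{k+q-3}.$$

Summing over $o\in b(O)$ proves (5). □

**Theorem 4.2** *Let $Q$ be compact, let $F$ be continuous, and let the range bound $L$ be given.*

*(a) Let $0<\lambda\le1$. Put $\kappa=0$ if $k\le3$ and $\kappa=2k-1$ if $k\ge4$. The parameters of ArchiveUpdateGrids can be chosen, depending only on $k$, $\lambda$ and $L$, so that for every sequence of candidates and every $l$,*

$$|\mathcal A_l|\le C_{k,\lambda}\,\min\Big\{L^{(k-2)/\lceil1/\lambda\rceil}(\log L)^{\kappa}\,N_\lambda(S_l),\ \ L^{k-1}\Big\}.$$

*(b) The parameters can also be chosen, depending only on $k$ and $L$, so that for every sequence of candidates, every $l$ and all $0<\lambda\le1$ simultaneously,*

$$|\mathcal A_l|\le C_k\,L^{(k-2)\lambda}(\log L)^{4k-4}\,N_\lambda(S_l).$$

*The constants depend only on their subscripts. If (1) holds, then with probability one both bounds also hold for all large $l$ with $N_\lambda(Q)$ in place of $N_\lambda(S_l)$.*

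*Proof* (a) Put $r=\lceil1/\lambda\rceil$, so that $(r-1)\lambda<1$, and let

$$K=\left\lceil\frac r{1-(r-1)\lambda}\right\rceil,\qquad D=\lceil\lambda K\rceil.$$

Then $(r-1)D\le(r-1)\lambda K+r-1\le K-1$. Choose

$$(B,T)=\begin{cases}\big(\lceil(KL)^{1/r}\rceil,\ r\big)&\text{if }k\le3,\\ \big(2,\ \lceil\log_2(KL)\rceil\big)&\text{if }k\ge4,\end{cases}$$

so that $B^T\ge KL$. Finally, set

$$q=\lfloor W/r\rfloor+1,\qquad\gamma(w)=D\lfloor w/q\rfloor.$$

Since $q>W/r$, we have $\gamma\le(r-1)D\le K-1$, and (4) holds by construction.

If $k\le3$, then $W\le r-1$ and $q=1$. In this case $T$ and $D$ do not depend on $L$, and

$$B^{k+q-3}=B^{k-2}\le\big(2(KL)^{1/r}\big)^{k-2}.$$

If $k\ge4$, then $2^{T-1}<KL$, and

$$B^{k+q-3}\le2^{k-2}\,2^{(k-2)(T-1)/r}\le2^{k-2}(KL)^{(k-2)/r}.$$

In both cases Lemma 4.1 gives the first bound.

For the second bound, note that the $i$th coordinate of a corner lies between $\min_Qb_i-K+1$ and $\max_Qb_i+B^{T-1}-1$. It therefore takes at most $KL+K+B^{T-1}$ values, and $B^{T-1}\le2^rKL$ in both cases. A minimal corner is determined by its first $k-1$ coordinates, which gives the bound $C_{k,\lambda}L^{k-1}$.

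(b) Let $B=2$, and let $T$ be the least positive integer with $2^T\ge((k-2)(T-1)+1)L$. Put $K=W+1$ and $\gamma(w)=w$. Then $B^T\ge KL$. By minimality, $2^{T-1}\le kTL$ and $T=O_k(\log L)$.

For any $\lambda\in(0,1]$, condition (4) holds with $q=D=\lceil\lambda K\rceil\le K$. Moreover,

$$2^{q-1}\le2^{\lambda K}\le2\,(kTL)^{(k-2)\lambda}\le2\,(kT)^{k-2}L^{(k-2)\lambda}.$$

Since $D+2=O_k(T)$, the factor in (5) is $O_k(T^{4k-4}L^{(k-2)\lambda})$.

For the last assertion, apply Lemma 4.1 with $S=Q$ and use Theorem 3.2(b). □

For $k=2$ the ratio in part (a) is a constant. For $k\ge3$ the next theorem shows that a power of $L$ is unavoidable. The proof places new candidates near a point that has probably been discarded, in the spirit of the lower bound for convex hulls in [1]. Exponents of a similar form occur in multi-pass set cover [3].

**Theorem 4.3** *Let $k\ge3$, $0<\lambda\le1$ and $r=\lfloor1/\lambda\rfloor+1$. Let $\epsilon=\mathbf 1$, and let $F$ be the identity on $\mathbb R^k$. Consider an archiver, which may know $k$, $\lambda$ and $L$, with the following property. For every finite $Q\subset[0,L]^k$ and every sequence of single candidates from $Q$ containing each point of $Q$, with probability one $A_l$ is an $\epsilon$-approximate Pareto set of $Q$ for all large $l$.*

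*Then there are such a set $Q$, with $P_Q=Q$, and such a sequence for which*

$$\limsup_{l\to\infty}\mathbb E|A_l|\ \ge\ \frac1{r^2}\left(\frac{L^{1/r}}{4k}\right)^{k-2}N_\lambda(Q).\tag{9}$$

*Proof* If $L^{1/r}<4k$, a one-point set $Q$ suffices. Otherwise put

$$\nu=\left\lfloor\frac{(L/2)^{1/r}}{k-1}\right\rfloor\ge\frac{L^{1/r}}{4k},\qquad M=(k-1)\nu,\qquad J=\nu^{k-2}.$$

*Step 1: a tree of points.* Let

$$Z=\Big\{z\in\mathbb Z^{k-1}:\ 1\le z_1,\dots,z_{k-2}\le\nu,\quad\sum_{j=1}^{k-1}z_j=(k-2)\nu\Big\}.$$

This set has $J$ elements, whose coordinates lie in $\{0,\dots,M-1\}$. Consider the tree whose nodes of depth $d\in\{0,\dots,r\}$ are the words $(z^1,\dots,z^d)$ over $Z$. We identify such a node with the point

$$\Big(2\sum_{t=1}^dM^{r-t}z^t,\ \ (r-d)\lambda\Big)\in\mathbb R^{k-1}\times\mathbb R.$$

These points lie in $[0,L]^k$, since $2M^r\le L$ and $r\lambda\le2$.

Let $v$ and $\bar v$ be nodes, neither of which is a prefix of the other, and let $t$ be the first position at which their letters $z^t$ and $\bar z^t$ differ. The two letters have the same coordinate sum, so $\bar z^t_j\ge z^t_j+1$ for some $j$. It follows that

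$$\bar v_j-v_j\ge2\Big(M^{r-t}-(M-1)\sum_{\tau=t+1}^rM^{r-\tau}\Big)=2.\tag{10}$$

The tree has three properties.

(i) Every node $\lambda\epsilon$-dominates itself and its children. This is immediate from the definition.

(ii) A leaf can be $\epsilon$-dominated only by itself and by its ancestors other than the root. The root is excluded because $r\lambda>1$, and all nodes off the path are excluded by (10).

(iii) No node dominates another. For nodes not on a common path, this follows from (10). Along a path, the last coordinate strictly decreases and the sum of the others strictly increases.

*Step 2: the candidate sequences.* Put $R=2J/(r(r+1))\ge J/r^2$. Suppose, for a contradiction, that

$$\limsup_{l\to\infty}\mathbb E|A_l|<R\,N_\lambda(Q)\tag{11}$$

for all sets $Q$ and sequences as in the theorem with $P_Q=Q$.

For each node $v$ of depth $d<r$ we construct a finite sequence $\pi(v)$. It begins with the root if $d=0$, and otherwise with the sequence of the parent of $v$. It continues with the $J$ children of $v$. It ends with a *pause*, during which only the root is generated.

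Let $Q(v)$ be the set of points occurring in $\pi(v)$. By (i), $v$ and its ancestors form a $\lambda\epsilon$-approximate Pareto set of $Q(v)$, so $N_\lambda(Q(v))\le d+1$. By (iii), we may apply (11) to $Q(v)$ with an infinite final pause. Hence a finite length of the pause can be chosen so that the archive $A(v)$ at the end of $\pi(v)$ satisfies

$$\mathbb E|A(v)|<R(d+1).$$

*Step 3: a random path.* Let $v_0$ be the root. For $d=1,\dots,r-1$, let $v_d$ be a uniformly random child of $v_{d-1}$, chosen independently of the archiver's random choices. Run the archiver on $\pi(v_{r-1})$ followed by an infinite pause.

Given $v_{d-1}$, the node $v_d$ is independent of $A(v_{d-1})$. Thus $\Pr(v_d\in A(v_{d-1}))\le Rd/J$. The event $\Omega$ that $v_d\notin A(v_{d-1})$ for all $d=1,\dots,r-1$ therefore satisfies

$$\Pr(\Omega)\ge1-\frac{R\,r(r-1)}{2J}.$$

Each $v_d$ with $d\ge1$ is generated only once, and this happens within $\pi(v_{d-1})$. On $\Omega$, none of these points can belong to the archive during the final pause. By (ii) and the assumed property of the archiver, on $\Omega$ the archive almost surely contains all $J$ children of $v_{r-1}$ from some time on.

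Apply Fatou's lemma and (11) to each of the finitely many paths, and average over the paths. This gives $J\Pr(\Omega)<Rr$, and hence

$$J<Rr+\frac{R\,r(r-1)}2=J,$$

a contradiction. So (11) fails for some instance, which proves (9). □

If $1/\lambda$ is not an integer, then $\lfloor1/\lambda\rfloor+1=\lceil1/\lambda\rceil$. In that case Theorems 4.2(a) and 4.3 match up to a constant factor for $k=3$, and up to a factor $O((\log L)^{2k-1})$ for $k\ge4$.

**Remarks 4.4**

(a) The instances in Theorem 4.3 satisfy all hypotheses of Theorem 2.3. The lower bound thus applies to every archiver for which the first conclusion of that theorem holds.

(b) The proof uses finite domains on which some points are generated only once, as (1) permits. It also applies on the connected domain $[0,L]^k$ to archivers that must $\epsilon$-dominate $S_l$ at all times, with $N_\lambda(S_l)$ as the benchmark. Indeed, such an archiver has the property assumed in the theorem, and any finite sequence can be continued to a dense one. We claim no lower bound on the limit size when every neighborhood is visited infinitely often.

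(c) Fix $k\ge3$ and let $\lambda\in(0,1]$ depend on $L$. In the setting of Theorem 4.3, a ratio polylogarithmic in $L$ is attainable if and only if $\lambda=O(\log\log L/\log L)$. Sufficiency follows from Theorem 4.2(b). Conversely, suppose that $\lambda\log L/\log\log L\to\infty$ along a sequence. Then $r\le2/\lambda\le\log L$ eventually, and $L^{1/r}\ge L^{\lambda/2}$ exceeds every power of $\log L$. The same then holds for the factor in (9).

## 5 Examples

The two examples are analytical. The first concerns convergence and the second concerns size. The box archiver of [8] is taken in its additive form, with boxes of side lengths $\epsilon_i$. Within a box, it replaces a point only by one that dominates it.

### 5.1 Example 1

Let $Q=[0,1]^2$, $F(x)=x$, $\epsilon=(2,2)$ and $\Theta=1/2$. Then $P_Q=\{(0,0)\}$, and $(0,1)$ is a weak Pareto point. Let $(0,1)$ be the first candidate, and let all later candidates be independent and uniform on $Q$, so that (1) holds.

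The first candidate $\Theta\epsilon$-dominates all of $Q$, and almost surely no later candidate dominates it. Also, $F(Q)$ lies in a single box. Consequently, both archivers of [13] and the box archiver keep $A_l=\{(0,1)\}$ forever. The hypothesis on weak Pareto points therefore cannot be dropped from Theorem 2.3. For *ArchiveUpdateGrids*, Theorem 3.2 shows that $A_l$ converges almost surely to $\{(0,0)\}$.

### 5.2 Example 2

Fix $k\ge3$ and $0<\lambda<1$. Let $\epsilon=\mathbf 1$, $Q=[0,L]^{k-1}$, $h=\lfloor(k-1)L/2\rfloor$, and

$$F(x)=\Big(x_1,\dots,x_{k-1},\ \frac{\lambda}{(k-1)L}\Big(h-\sum_jx_j\Big)\Big).$$

The map $F$ is injective and every point is Pareto optimal. The origin $\lambda\epsilon$-dominates all of $Q$, so $N_\lambda(Q)=1$.

First generate the points of $Q$ with even integer coordinates, in order of nonincreasing coordinate sum. Then sample uniformly. In the initial part, each earlier point exceeds each later one by at least 2 in some objective. Both archivers of [13] thus accept all $(\lfloor L/2\rfloor+1)^{k-1}$ of these points, and they never delete any.

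For the box archiver, the last box index is $-1$ if $\sum_jx_j>h$, and $0$ otherwise. The boxes $(\beta,-1)$ with $\beta\in\{0,\dots,L-1\}^{k-1}$ and $\sum_j\beta_j=h-k+2$ are nondominated, and each is reached with probability one. There are $\Omega(L^{k-2})$ of them.

With the parameters of Theorem 4.2(a), *ArchiveUpdateGrids* eventually keeps $O(L^{(k-2)/\lceil1/\lambda\rceil}(\log L)^\kappa)$ points. For $k=3$ and $\lambda=0.3$, this is $O(L^{1/4})$, compared with $\Omega(L)$ for the box archiver and $\Omega(L^2)$ for the archivers of [13].

## 6 Conclusion and future work

Under assumption (1), continuity and compactness suffice for a bounded archive to approach the family of $\epsilon$-Pareto sets. When a range bound $L$ is known, the archive can at the same time be kept small relative to the best $\lambda\epsilon$-approximation of the instance. For $0<\lambda<1$ with $1/\lambda\notin\mathbb N$, the optimal exponent of $L$ in this ratio is $(k-2)/\lceil1/\lambda\rceil$.

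Three questions remain open. We do not know whether the logarithmic factor is needed for $k\ge4$. When $1/\lambda=r$ is an integer and $k\ge3$, which includes the case $\lambda=1$, our results only place the exponent between $(k-2)/(r+1)$ and $(k-2)/r$. Finally, it would be useful to obtain the same ratios without knowing $L$ in advance.
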